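# Best arm identification with a prior on the hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap-based methods for fixed-budget best arm identification must be tuned to the hardness of the problem, and their guarantees say nothing when it is underestimated. We replace this single number by an arbitrary nonincreasing density $p$ over hardness values. The resulting bound contains the main theorem of Hoffman, Shahriari and de Freitas (2013) and holds at all hardness levels at once. For sub-Gaussian arms we then give an index policy whose probability of error on problems of hardness $h$ is at most $\exp(-Tp(h)+o(T))$, simultaneously for every tolerance $\epsilon$. This is optimal, constant included: a nonincreasing function of the hardness is an attainable error exponent for every number of Gaussian arms if and only if its integral is at most one. In particular, knowing the hardness only to within a factor $r$ costs exactly a factor $1+\log r$ in the worst case.

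## 1. Introduction

In fixed-budget best arm identification, a decision maker spends $T$ pulls on $K$ arms and then names an arm whose mean is largest, or nearly so (Bubeck et al., 2009; Audibert et al., 2010). How much it should explore depends on how hard the problem is, which is seldom known. A team that has run many product tests, for instance, may be able to predict the difficulty of the next one only to within an order of magnitude. We ask what partial knowledge of this kind is worth.

The standard guarantees lie at two extremes. At the first, an upper bound on the hardness is supplied. This is the setting of UCB-E (Audibert et al., 2010) and UGapE (Gabillon et al., 2012). It is also the setting of Theorem 1 of Hoffman et al. (2013), which extends gap-based exploration to general, possibly Bayesian, confidence intervals. If the supplied value is $r$ times too large, the guaranteed exponent is $r$ times smaller. If it is too small, these theorems do not apply.

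At the second extreme nothing is supplied, and a factor of order $\log K$ is lost (Carpentier & Locatelli, 2016; see also Degenne, 2023; Goldberger, 2026). The sharpest explicit result we know is due to Khair & Komiyama (2026). For $\sigma$-sub-Gaussian arms, their version of Successive Rejects has error exponent at least $1/(c_K\sigma^2\bar H)$, where $\bar H$ is the sum of inverse squared gaps and
$$c_K=4+2\sum_{j=1}^{K-1}(j^{-1}+j^{-2})\sim 2\log K .$$
They also show that this constant is optimal to first order.

We determine exactly which guarantees are possible that depend on the hardness but not on $K$. Two earlier works are closest to this goal. Komiyama et al. (2022) treat a general complexity function, but their optimal rate is a limit of game values, with no closed form or tractable algorithm. Balagopalan et al. (2026) restart a fixed-confidence algorithm at successively lower confidence levels and accept the first answer it certifies, losing a factor $\log T$ in the exponent. We borrow their idea of moving from high to low confidence. We use it within a single run, and identify the rate of decrease that loses nothing. A different kind of advice, a shortlist of arms, is studied in arXiv:2612.46213.

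Section 2 states the problem. Section 3 extends the theorem of Hoffman et al. to decreasing confidence levels. Section 4 applies this to correlated Gaussian arms and then gives our main upper bound, Theorem 2, which has the optimal constant. Section 5 gives the matching converse and compares our bounds with earlier ones. The theorems are proved in the appendix.

## 2. Problem formulation

There are $K\ge2$ arms with means $\mu_k$. Given the means, all rewards are independent, and those of each arm are identically distributed. In round $t\le T$ the decision maker pulls an arm $a_t$, and $N_k(t)$ counts the pulls of arm $k$ after $t$ rounds. We write $\bar y_{k,l}$ for the average of the first $l$ rewards of arm $k$.

Fix a best arm $k^*$, with mean $\mu^*$, and let $R_k=\mu^*-\mu_k$. The recommended arm is $\Omega(T)$. For $\epsilon\ge0$, the *error exponent* of a strategy is
$$\liminf_{T\to\infty}-\tfrac1T\log\Pr(R_{\Omega(T)}>\epsilon).$$

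We use three measures of hardness. With $\Delta_k=|\max_{i\ne k}\mu_i-\mu_k|$, the measure of Gabillon et al. and Hoffman et al. is
$$H_{k\epsilon}=\max\{\tfrac12(\Delta_k+\epsilon),\epsilon\},\qquad H_\epsilon=\sum_kH_{k\epsilon}^{-2}.\tag{1}$$

The other two concern $\sigma$-sub-Gaussian rewards, meaning that $\mathbb E\, e^{x(y-\mu_k)}\le e^{\sigma^2x^2/2}$ for all real $x$. Call arm $k$ *good* if $R_k\le\epsilon$ and *bad* otherwise. If no arm is bad, no error is possible. Otherwise, let $m$ be the number of good arms, let $D$ be the smallest regret of a bad arm, and define
$$G_\epsilon=2\sigma^2\Big(\frac{2m+1}{D^2}+\sum_{k\text{ bad}}\frac1{R_k^2}\Big).\tag{2}$$

When the best arm is unique, the Gaussian *characteristic time* (Garivier & Kaufmann, 2016) is
$$T^*=2\sigma^2\min\Big\{\sum_kw_k:\ w>0,\ \ \frac1{w_{k^*}}+\frac1{w_k}\le R_k^2\ \text{ for all }k\ne k^*\Big\}.\tag{3}$$
For Gaussian arms, $1/T^*$ is the exponent of the *static oracle*, which chooses the best fixed allocation for the true means and recommends the empirically best arm (Glynn & Juneja, 2004).

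These measures satisfy
$$G_\epsilon\le4\sigma^2H_\epsilon,\qquad\text{and, for a unique best arm,}\quad G_0\le\min\{\sigma^2H_0,\ T^*\}.\tag{4}$$
The first inequality holds because $H_{k\epsilon}\le D$ for good arms and $H_{k\epsilon}\le R_k$ for bad arms. For the second, put $\bar H=\sum_{k\ne k^*}R_k^{-2}\ge D^{-2}$. Then $G_0=\sigma^2(6D^{-2}+2\bar H)$, while $H_0=4D^{-2}+4\bar H$. Finally, a feasible $w$ in (3) puts total weight at least $4/D^2$ on the two best arms, and at least $R_k^{-2}$ on every other arm.

## 3. General gap-based exploration with a schedule

A *schedule* is a deterministic sequence $\lambda_{K+1}\ge\dots\ge\lambda_T>0$, where $\lambda_t$ plays the role of $\log(1/\delta)$ in round $t$. At the start of that round the decision maker has an interval $[L_k(t),U_k(t)]$ for each mean. We assume that its width $s_k(t)$ satisfies
$$s_k(t)\le g_k\big(N_k(t-1)/\lambda_t\big)\tag{5}$$
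for a continuous nonincreasing function $g_k$. We write $g_k^{-1}(s)=\inf\{x>0:g_k(x)\le s\}$.

Algorithm 1 uses the sampling rule of Gabillon et al. (2012), and recommends the first arm that it certifies.

> **Algorithm 1.** Pull each arm once. For $t=K+1,\dots,T$:
> 1. Compute $B_k(t)=\max_{i\ne k}U_i(t)-L_k(t)$ for each arm $k$.
> 2. Let $J(t)$ minimize $B_k(t)$, and let $j(t)$ maximize $U_k(t)$ over $k\neq J(t)$.
> 3. Pull whichever of $J(t)$ and $j(t)$ has the wider interval.
>
> Recommend $J(t)$ for the first $t$ with $B_{J(t)}(t)\le\epsilon$, or $J(T)$ if there is none.

The analysis measures time by the *clock*
$$C_K=0,\qquad C_t=C_{t-1}+1/\lambda_t.\tag{6}$$
We will show that, if the intervals are valid, a problem of hardness $h$ is solved by the time the clock reaches $h$. The probability of error is then governed by the value of $\lambda_t$ at that moment.

Advancing the clock by $dh$ at level $\lambda$ takes $\lambda\,dh$ pulls. So $\lambda/T$, viewed as a function of the clock, is essentially a probability density. Accordingly, we define a *hardness prior* to be any nonincreasing $p:(0,\infty)\to[0,\infty)$ with $\int p\le1$. It is a design choice, and we never assume that the problem is drawn from it. Assuming that $n=T-K-2\log T$ is positive, its schedule is
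$$\lambda_t=\max\big\{1,\ n\,p(\max\{C_{t-1},1/T\})\big\}.\tag{7}$$

**Theorem 1.** *Run Algorithm 1 with any schedule. Suppose that (5) holds, and that each interval of round $t$ misses its mean with probability at most $\delta_t$. Let $\Gamma_\epsilon=\sum_kg_k^{-1}(H_{k\epsilon})$. Then for every $K<\tau\le T$,*
$$\Pr\big(R_{\Omega(T)}>\epsilon\ \text{ and }\ \Gamma_\epsilon\le C_\tau\big)\le K\sum_{t=K+1}^{\tau}\delta_t.$$
*In particular, with the schedule (7) and $\delta_t=e^{-\lambda_t}$, for every $h\ge1/T$,*
$$\Pr\big(R_{\Omega(T)}>\epsilon\ \text{ and }\ \Gamma_\epsilon\le h\big)\le KT\,e^{-np(h)}.$$

The means may be fixed or random. With $\lambda_t=1$, $\delta_t=\delta$ and $\tau=T$, the first statement bounds the error by $KT\delta$ whenever $\sum_kg_k^{-1}(H_{k\epsilon})\le T-K$. This is the guarantee of Theorem 1 of Hoffman et al. (2013). The second statement needs no knowledge of $\Gamma_\epsilon$.

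## 4. Gaussian and sub-Gaussian models

### 4.1. Correlated Gaussian arms

In the model of Hoffman et al., $\mu_k=\phi_k^\top\theta$ for known vectors $\phi_k$ and $\theta\sim\mathcal N(0,\eta^2I)$, and the noise is $\mathcal N(0,\sigma^2)$. Let $\hat\mu_k(t)$ and $\hat\sigma_k^2(t)$ be the posterior mean and variance of $\mu_k$ before round $t$. Their BayesGap algorithm uses the intervals $\hat\mu_k(t)\pm\beta\hat\sigma_k(t)$, with $\beta$ computed from $H_\epsilon$. We replace $\beta$ by $\sqrt{2\lambda_t}$.

**Corollary 1.** *With these intervals and the schedule (7), under the joint law of $\theta$ and the rewards, Algorithm 1 satisfies*
$$\Pr\big(R_{\Omega(T)}>\epsilon\ \text{ and }\ 8\sigma^2H_\epsilon\le h\big)\le KT\,e^{-np(h)}\qquad\text{for all }h\ge1/T.$$

*Proof.* The schedule does not depend on $\theta$, so the usual Gaussian posterior is the conditional law of $\theta$ given the history. Each interval therefore fails with probability at most $e^{-\lambda_t}$.

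The posterior covariance satisfies $\hat\Sigma_t^{-1}\succeq\sigma^{-2}N_k(t-1)\phi_k\phi_k^\top$. Evaluating both quadratic forms at $\hat\Sigma_t\phi_k$ gives $\hat\sigma_k^2(t)\le\sigma^2/N_k(t-1)$. Hence (5) holds with $g_k(x)=\sqrt{8\sigma^2/x}$, and Theorem 1 applies with $\Gamma_\epsilon=8\sigma^2H_\epsilon$. ∎

### 4.2. Sub-Gaussian arms and the optimal constant

The proof of Theorem 1 allows every estimate to be as wrong as its interval permits, all at the same time. This costs a constant factor in the exponent. To remove it, we charge the deviations of all arms to one shared budget, and apply the schedule to the UCB-E index of Audibert et al. (2010). The rule of recommending the most pulled arm is from Bubeck et al. (2009).

> **Algorithm 2.** Pull each arm once. For $t=K+1,\dots,T$, take $\lambda_t$ from (7), put
> $$\beta_t=\big(\sqrt{2\lambda_t}-\sqrt{6\log T}\big)_+,$$
> and pull an arm maximizing the index
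> $$\bar y_{k,N_k(t-1)}+\sigma\beta_t\big/\sqrt{N_k(t-1)}.$$
> The *leader* is the most pulled arm, with ties resolved in favour of the larger empirical mean. Recommend the leader after round $T$.

**Theorem 2.** *Let the rewards be $\sigma$-sub-Gaussian with fixed means, and let $p$ be any hardness prior. For every $\epsilon\ge0$ and every $h\ge\max\{G_\epsilon,1/T\}$, Algorithm 2 satisfies*
$$\Pr(R_{\Omega(T)}>\epsilon)\le2\exp\Big(-\big(\sqrt{n\,p(h)}-4\sqrt{\log T}\big)_+^2\Big).$$
*In particular, its error exponent is at least $p(G_\epsilon)$.*

The algorithm is given neither the hardness nor $\epsilon$, and each round takes $O(K)$ operations. (Zhao et al., 2023, give bounds for Sequential Halving that also hold for all $\epsilon$ at once.) Bernoulli arms are covered with $\sigma=1/2$. The means are arbitrary, so the theorem also holds for every fixed $\theta$ in the model of Section 4.1.

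## 5. Optimality and comparisons

### 5.1. The attainable exponents

Consider Gaussian arms with variance $\sigma^2$, and fix $\epsilon\geq 0$. We call a function $f$ *attainable for $G_\epsilon$* if, for every $K$, some strategy has error exponent at least $f(G_\epsilon)$ on every $K$-armed problem with a bad arm. The strategy may be randomized, and may depend on $K$, $T$, $\epsilon$ and $f$. Attainability for $T^*$ is defined in the same way, with $\epsilon=0$ and a unique best arm.

**Theorem 3.** *Let $f:(0,\infty)\to[0,\infty)$ be nonincreasing. For each $\epsilon\ge0$, the function $f$ is attainable for $G_\epsilon$ if and only if*
$$\int_0^\infty f(h)\,dh\le1.$$
*The same condition is necessary and sufficient for $T^*$. Whenever it holds, Algorithm 2 with $p=f$ attains $f$.*

Thus every guarantee of this form, for any strategy at all, is also achieved by Algorithm 2 under some hardness prior.

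### 5.2. Approximately known hardness

**Corollary 2.** *Fix $a>0$ and $r\ge1$. Consider the constants $c$ such that, for every $K$, some strategy has exponent at least $c/T^*$ on all Gaussian problems with $a\le T^*\le ra$. The largest such constant is*
$$c=\frac1{1+\log r}.$$

*Proof.* For this $c$, the function $p(h)=c\,\mathbb I\{h\le ra\}/\max\{h,a\}$ is a hardness prior. Theorem 2 and (4) then give the required exponent.

Conversely, suppose that $c$ is achievable. By the last paragraph of Appendix C, inequality (12) applies to $f(h)=c/h$ at any points $a=h_1<\dots<h_M=ra$. Letting $q\to\infty$ there and then refining the points gives $c(1+\log r)\le1$. ∎

No upper bound on the hardness is needed. Given a guess $a$ and $\alpha\in(0,1)$, take
$$p(h)=\frac{1-\alpha}{a}\,\mathbb I\{h\le a\}+\frac{\alpha}{(h+ea)\log^2(e+h/a)}.$$
A correct guess yields at least a fraction $1-\alpha$ of the oracle exponent. A guess that is too small by a large factor $r$ loses only a factor $O(\alpha^{-1}\log^2r)$, whatever the number of arms. By Theorem 3, this loss cannot be reduced to $O(\log r)$ for all large $r$ and all $K$, since $1/(h\log h)$ is not integrable at infinity.

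### 5.3. Comparison with earlier bounds

When $H_\epsilon$ is known, the Gaussian corollary of Hoffman et al. gives the exponent $1/(8\sigma^2H_\epsilon)$. By (4), Theorem 2 with a uniform prior and the same information doubles this for every $\epsilon$, and multiplies it by eight when $\epsilon=0$.

When $\epsilon=0$, the best arm is unique, and the relevant hardness is known to within a factor $r$, the guarantees are as follows.

| Method | Guaranteed exponent |
|---|---|
| Hoffman et al. (2013) | $1/(8r\sigma^2H_0)$ |
| Khair & Komiyama (2026) | $1/(c_K\sigma^2\bar H)$ |
| Theorem 2 | $1/((1+\log r)\,G_0)$ |

Since $G_0\le\min\{\sigma^2H_0,\,8\sigma^2\bar H\}$, the last row is at least $8r/(1+\log r)$ times the first, and at least $c_K/(8+8\log r)$ times the second. The latter ratio grows without bound in $K$.

When nothing is known about the hardness, the second row can be better. Most of that guarantee can be kept as well. Let $8/c_K\le\alpha<1/2$. Give $\alpha T$ pulls to Algorithm 2 and $(1-2\alpha)T$ pulls to the algorithm of Khair & Komiyama, then compare the two recommended arms on $\alpha T/2$ fresh pulls each.

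An error requires both recommendations to be wrong, or the comparison to reject the best arm. The latter event has exponent at least $\alpha D^2/(8\sigma^2)\ge\alpha/G_0$. Since $p(G_0)\le1/G_0$, the combined exponent is at least
$$\max\Big\{\alpha\,p(G_0),\ \frac{1-2\alpha}{c_K\sigma^2\bar H}\Big\}.$$

## 6. Conclusion

We have shown that the known hardness required by gap-based exploration can be replaced by a prior, and that a simple index policy turns the prior density into its error exponent. For Gaussian arms, these are exactly the nonincreasing guarantees available for every number of arms.

The optimality statement is asymptotic in $T$ and ranges over all $K$; for a fixed $K$, more is attainable. We prove the optimal constant for Algorithm 2 only, and its lower-order term is larger than that of Theorem 1. Finally, as in Hoffman et al., our hardness measures do not reflect the savings that correlation between arms can bring.

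## A. Proof of Theorem 1

Let $\mathcal E$ be the event that all intervals in rounds $K+1,\dots,\tau$ contain their means. By a union bound, it fails with probability at most $K\sum_{t=K+1}^{\tau}\delta_t$. We show that no error occurs on $\mathcal E$ when $\Gamma_\epsilon\le C_\tau$.

If $B_{J(t)}(t)\le\epsilon$ for some $t\le\tau$, the first such round determines the recommendation. On $\mathcal E$, its regret is at most $\max\{0,B_{J(t)}(t)\}\le\epsilon$.

Suppose instead that there is no such round. Consider an arm $k$ that is pulled during rounds $K+1,\dots,\tau$, for the last time in round $t_k$. By Lemma D2 and (5),
$$H_{k\epsilon}<s_k(t_k)\le g_k\big(N_k(t_k-1)/\lambda_{t_k}\big).$$
The arm is pulled exactly $N_k(\tau)-1=N_k(t_k-1)$ times during these rounds, each time with $\lambda_t\ge\lambda_{t_k}$. Hence
$$\sum_{K<t\le\tau:\ a_t=k}\frac1{\lambda_t}\le\frac{N_k(t_k-1)}{\lambda_{t_k}}<g_k^{-1}(H_{k\epsilon}).$$
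Summing over these arms gives $C_\tau<\Gamma_\epsilon$, a contradiction.

The second statement is trivial if $np(h)<1$. Otherwise, apply the first statement to the round $\tau$ given by Lemma D1. For all $t\le\tau$ we then have $\delta_t\le e^{-np(h)}$. ∎

## B. Proof of Theorem 2

Rescale so that $\sigma=1$. We may assume that $\sqrt{np(h)}>4\sqrt{\log T}$. Lemma D1 gives a deterministic round $\tau$ with $C_\tau\ge h\ge G_\epsilon$ and $\lambda_\tau\ge np(h)$. Put
$$\gamma_t=\sqrt{2\lambda_t},\qquad\gamma=\gamma_\tau,\qquad b=\sqrt{6\log T}.$$
For $K<t\le\tau$ we have $\gamma_t\ge\gamma>\frac94b$, so $\beta_t=\gamma_t-b$.

**Step 1: the shared budget for deviations.** Draw $T$ rewards for each arm in advance. With $l,l'$ ranging over $\{1,\dots,T\}$, define
$$Z_k=\begin{cases}\max_l\sqrt l\,(\mu^*-\bar y_{k,l})_+&\text{if }k=k^*,\\[2pt] \max_l\sqrt l\,(\bar y_{k,l}-\mu_k)_+&\text{if $k$ is bad},\\[2pt] \max_{l<l'}(\bar y_{k,l}-\bar y_{k,l'})_+\big/\sqrt{1/l-1/l'}&\text{if $k\ne k^*$ is good}.\end{cases}$$
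These variables are independent. The difference $\bar y_{k,l}-\bar y_{k,l'}$ is a centred linear combination of rewards whose squared coefficients sum to $1/l-1/l'$. In all three cases, therefore, $\Pr(Z_k>x)\le T^2e^{-x^2/2}$ for $x\ge0$.

Let $\zeta_k=(Z_k-b)_+$. Then $\Pr(\zeta_k>x)\le T^{-1}e^{-bx-x^2/2}$, so
$$\mathbb E\,e^{\zeta_k^2/2}=1+\int_0^\infty xe^{x^2/2}\Pr(\zeta_k>x)\,dx\le1+\frac1{Tb^2}.$$
Since $K<T$ and $b^2>6$, independence gives $\mathbb E\, e^{\|\zeta\|^2/2}\le2$, where $\|\cdot\|$ is the Euclidean norm. By Markov's inequality, the event
$$\mathcal E=\{\|\zeta\|\le\gamma-\tfrac94b\}$$
fails with probability at most $2\exp(-\frac12(\gamma-\frac94b)^2)$. Because $\frac94\sqrt3<4$, this is at most the claimed bound.

It remains to show that the recommendation is good on $\mathcal E$. Assume, for a contradiction, that $\mathcal E$ holds and $\Omega(T)$ is bad.

**Step 2: the leader after round $\tau$.** Let $i$ be this leader, so that $N_i(\tau)\ge2$. Set $W=N_i(\tau)$ if $N_{k^*}(\tau)=N_i(\tau)$, and $W=N_i(\tau)-1$ otherwise. In both cases,
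$$N_{k^*}(\tau)\le W\le N_i(\tau),\qquad N_k(\tau)-1\le W\quad\text{for all }k.$$

Let $u=(\zeta_{k^*}+2b)/\gamma$, which is less than one on $\mathcal E$. For $K<t\le\tau$ we have $\beta_t-Z_{k^*}\ge\gamma(1-u)>0$. So in each of these rounds the index of $k^*$, and hence the index of the pulled arm, is at least
$$\mu^*+\frac{\beta_t-Z_{k^*}}{\sqrt W}\ \ge\ \mu^*+\frac{\gamma(1-u)}{\sqrt W}.\tag{8}$$

We claim that
$$\bar y_{i,W}\ge\mu^*-Z_{k^*}/\sqrt W.\tag{9}$$
If $N_{k^*}(\tau)=N_i(\tau)$, the tie-breaking rule gives $\bar y_{i,W}\ge\bar y_{k^*,W}$, which implies (9). Otherwise, the index of $i$ at its last pull up to round $\tau$ was $\bar y_{i,W}+\beta_t/\sqrt W$. Comparing this with the first expression in (8) gives (9).

**Step 3: an error forces $W$ to be small.** We find a bad arm $j$ such that
$$R_j\sqrt W\le Z_{k^*}+Y,\tag{10}$$
where either $Y=Z_j$, or $Y=(Z_i^2+Z_j^2)^{1/2}$ and $i\ne k^*$ is good.

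If $i$ is bad, take $j=i$ and use (9).

If $i$ is good, take $j=\Omega(T)$. There is then a count $W'\ge W$ with $\bar y_{j,W'}\ge\bar y_{i,W'}$. When $N_j(T)=N_i(T)$, this follows from the tie-breaking rule. Otherwise $N_j-N_i$ is nonpositive after round $\tau$ and positive after round $T$. In some intermediate round, $j$ is therefore pulled while both arms have the same count $W'\ge N_i(\tau)$. Their indices in that round have the same bonus, which gives the inequality.

If $i=k^*$, it follows that $R_j\sqrt{W'}\le Z_{k^*}+Z_j$, which implies (10). If $i\ne k^*$, the Cauchy–Schwarz inequality gives
$$\bar y_{i,W}\le\mu_j+\frac{Z_j}{\sqrt{W'}}+Z_i\sqrt{\frac1W-\frac1{W'}}\le\mu_j+\frac{(Z_i^2+Z_j^2)^{1/2}}{\sqrt W},$$
and (10) follows from (9).

**Step 4: the clock cannot have reached $G_\epsilon$.** Let $S$ be the set of bad arms other than $j$. Put $V=\sqrt W/\gamma$, put $z_k=\zeta_k/\gamma$ for $k\in S$, and put
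$$v=\frac1\gamma\bigg[\Big(\zeta_j^2+\sum_{k\ne k^*\text{ good}}\zeta_k^2\Big)^{1/2}+(\sqrt2-1)b\bigg].$$
By (10) and the triangle inequality, $VR_j\le u+v$. The triangle inequality also gives, on $\mathcal E$,
$$\Big(u^2+v^2+\sum_{k\in S}z_k^2\Big)^{1/2}\le\frac{\|\zeta\|+b\sqrt{4+(\sqrt2-1)^2}}{\gamma}<1.$$

For each arm, define $x_k\ge0$ by
$$x_k^2=\sum_{K<t\le\tau:\ a_t=k}\gamma_t^{-2}.$$
Then $C_\tau=2\sum_kx_k^2$, and $x_k\le V$ because $N_k(\tau)-1\le W$.

Suppose that $k\in S$ and $x_k>0$. Let $t$ be the last round up to $\tau$ in which $k$ is pulled, and let $l=N_k(t-1)=N_k(\tau)-1$. Since the schedule is nonincreasing, $x_k\le\sqrt l/\gamma_t$. The index of $k$ in round $t$ is at most $\mu_k+(\gamma_t+\zeta_k)/\sqrt l$. Comparing with (8) yields
$$x_k\Big(R_k+\frac{1-u}V\Big)\le1+z_k.\tag{11}$$
This also holds when $x_k=0$.

The hypotheses of Lemma D3 now hold with $R=R_j$. Moreover, $V^2\le(u+v)^2/R_j^2\le2/D^2$. Using $x_k\le V$ for the $m$ good arms and for $j$, we obtain
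$$\begin{aligned}\frac{C_\tau}2&\le(m-1)V^2+\Big(2V^2+\sum_{k\in S}x_k^2\Big)\\&<\frac{2(m-1)}{D^2}+\frac4{R_j^2}+\sum_{k\in S}\frac1{R_k^2}\ \le\ \frac{2m+1}{D^2}+\sum_{k\text{ bad}}\frac1{R_k^2}=\frac{G_\epsilon}2.\end{aligned}$$
This contradicts $C_\tau\ge G_\epsilon$. ∎

## C. Proof of Theorem 3

Sufficiency follows from Theorem 2 with $p=f$, taking $h=G_\epsilon$ or $h=T^*\ge G_0$.

For necessity, we raise one arm of a reference problem at a time, following Carpentier & Locatelli (2016). Goldberger (2026) and Khair & Komiyama (2026) do this with single arms at widely separated scales. We use groups of widely separated sizes, which lets us prescribe the hardness of each alternative.

**The problems.** Rescale so that $\sigma=1$. Fix $0=h_0<h_1<\dots<h_M$ and an integer $q\ge3$. For $1\le i\le M$, put
$$\ell_i=h_i-h_{i-1},\qquad\alpha=\Big(\frac2{q-1}\Big)^{1/3},\qquad K_i=2(q-1)q^{M-i},\qquad d_i^2=\frac{2(1+\alpha)K_i}{\ell_i}.$$
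The reference problem has one arm of mean $0$ and, for each $i$, a group of $K_i$ arms of mean $-d_i$. Thus $K=2q^M-1$. For an arm $k$ in group $i$, *problem $k$* is obtained by raising the mean of that arm to $\alpha d_i$.

Since $K_i\ge4/\alpha^3$, we have $(\alpha d_i)^2\ge8/(\alpha\ell_i)$. Take $q$ large enough that $\alpha d_i>\epsilon$ for every $i$. In problem $k$, arm $k$ is then the only good arm, so $G_\epsilon=G_0\le T^*$.

**Their hardness.** To bound $T^*$ in problem $k$, give weight $2/(\alpha d_i)^2$ to arm $k$, to the arm of mean $0$, and to all arms in groups $l>i$. The number of these arms is
$$2+\sum_{l>i}K_l=2q^{M-i}=\alpha^3K_i/2.$$
Give weight $d_l^{-2}$ to each remaining arm in a group $l\le i$.

These weights are feasible in (3), because all gaps are at least $\alpha d_i$ and $(\alpha d_i)^2/2+d_l^2\le(\alpha d_i+d_l)^2$. Therefore
$$T^*\le2\Big(\frac{\alpha K_i}{d_i^2}+\sum_{l\le i}\frac{K_l}{d_l^2}\Big)\le\sum_{l\le i}\ell_l=h_i.$$

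**Change of measure.** Fix a strategy attaining $f$, for either measure of hardness. Let $P_0$ and $P_k$ be its laws on the reference problem and on problem $k$. Since $f$ is nonincreasing,
$$\log\frac1{P_k(\Omega(T)\ne k)}\ge Tf(h_i)-o(T).$$

We use Lemma 1 of Kaufmann et al. (2016). For two problems that differ only in arm $k$, with reward laws $\nu_k$ and $\nu_k'$, it states that every event $A$ determined by the run satisfies
$$\mathbb E_0[N_k(T)]\,\mathrm{KL}(\nu_k,\nu_k')\ge\mathrm{kl}(P_0(A),P_k(A)).$$
Here $\mathrm{kl}$ is the binary relative entropy, which obeys $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

In our case the divergence is $(1+\alpha)^2d_i^2/2=(1+\alpha)^3K_i/\ell_i$. Taking $A=\{\Omega(T)\ne k\}$ gives
$$\frac{(1+\alpha)^3K_i}{\ell_i}\,\mathbb E_0[N_k(T)]\ge P_0(\Omega(T)\ne k)\,Tf(h_i)-o(T).$$
Over the arms of group $i$, the probabilities on the right sum to at least $K_i-1\ge(1-\alpha^3/4)K_i$. The expected counts of all arms sum to $T$. Summing over the groups and letting $T\to\infty$, we obtain
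$$\sum_{i=1}^M(h_i-h_{i-1})f(h_i)\le\frac{(1+\alpha)^3}{1-\alpha^3/4}.\tag{12}$$
The right side tends to one as $q\to\infty$. The supremum of the left side over all choices of points is $\int_0^\infty f$. This proves the theorem. ∎

When $\epsilon=0$, inequality (12) needs the guarantee only on problems with $T^*\in\{h_1,\dots,h_M\}$. Indeed, $T^*$ is continuous in the gaps, being monotone in each and homogeneous of degree $-2$. It tends to infinity as the raised mean in problem $k$ decreases to $0$. We can therefore lower that mean until $T^*=h_i$ exactly, which only reduces the divergence.

## D. Lemmas

**Lemma D1.** *The sequence (7) is nonincreasing. If $h\ge1/T$ and $np(h)\ge1$, there is a round $K<\tau\le T$ with $C_\tau\ge h$ and $\lambda_\tau\ge np(h)$.*

*Proof.* Monotonicity holds because $C_t$ increases and $p$ is nonincreasing.

Let $\tilde p(x)=p(\max\{x,1/T\})\le p(x)$, and define $\lambda_{T+1}$ by (7) as well. Suppose that $C_T<h$. Then $\lambda_t=n\tilde p(C_{t-1})\ge1$ for all $K<t\le T+1$. Since $xp(x)\le1$ for all $x$, we also have $\lambda_{K+1}\le nT<T^2$. Using $x\ge1+\log x$,
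$$n\ge\int_0^{C_T}n\tilde p(x)\,dx\ge\sum_{t=K+1}^T\frac{\lambda_{t+1}}{\lambda_t}\ge T-K+\log\frac{\lambda_{T+1}}{\lambda_{K+1}}>T-K-2\log T=n,$$
which is impossible.

So there is a first round $\tau$ with $C_\tau\ge h$. As $C_{\tau-1}<h$, we have $\lambda_\tau\ge np(h)$. ∎

The next lemma is due to Gabillon et al. (2012), and follows from Lemma B3 of Hoffman et al. (2013). We include a short proof.

**Lemma D2.** *If all intervals in round $t$ of Algorithm 1 contain their means and $B_{J(t)}(t)>\epsilon$, then $s_{a_t}(t)>H_{a_t\epsilon}$.*

*Proof.* Drop $t$ from the notation, and write $s=s_a$ and $B=B_J=U_j-L_J$. It suffices to show that $B\le s$ and $B\le2s-\Delta_a$.

If $U_j>U_J$, then $U_j$ is the largest upper bound, so $U_j-L_J=B\le B_j\le U_j-L_j$. Thus
$$U_j>U_J\ \Longrightarrow\ L_j\le L_J.\tag{13}$$
Consequently $B\le s_j$ if $U_j>U_J$, and $B\le s_J$ otherwise. This proves $B\le s$. It also proves the second inequality when $\Delta_a\le s$.

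Now let $\Delta_a>s$. If $J=k^*$, then $B\le(\mu_j+s)-(\mu^*-s)\le2s-\Delta_a$. We rule out $J\ne k^*$, in which case $U_j\ge U_{k^*}\ge\mu^*$.

- If $a\ne k^*$, then $U_a\le\mu_a+s<\mu^*\le U_j$, so $a=J$. Then (13) gives $s_j>s_J$, contradicting the choice of $a$.
- If $a=k^*$, then $a=j$ and $L_j\ge\mu^*-s>\mu_J\ge L_J$. Since $s_j\ge s_J$, we also have $U_j>U_J$, contradicting (13). ∎

**Lemma D3.** *Let $S$ be a finite set, and let $u,v,z_k\ge0$ satisfy $u^2+v^2+\sum_{k\in S}z_k^2<1$. Let $V,R,R_k>0$ with $VR\le u+v$. If $x_k\in[0,V]$ satisfies (11) for every $k\in S$, then*
$$2V^2+\sum_{k\in S}x_k^2<\frac4{R^2}+\sum_{k\in S}\frac1{R_k^2}.$$

*Proof.* Put $c=1-u>0$, $s=u+v\in(0,\sqrt2)$ and $\omega_k=x_k/V\in[0,1]$.

If $x_k>0$, then (11) reads $0<x_kR_k\le1+z_k-c\omega_k$. Since $(1+y)^{-2}\ge1-2y$ for $y>-1$,
$$x_k^2-R_k^{-2}\le2V^2\omega_k^2(z_k-c\omega_k)\le\frac{V^2z_k^2}{2c}.$$
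The last step uses $\omega_k(z_k-c\omega_k)\le z_k^2/(4c)$ and $\omega_k\le1$. The resulting bound also holds when $x_k=0$.

Next, substitute $u=1-c$ and $v=s-1+c$:
$$\sum_{k\in S}\frac{z_k^2}{2c}<\frac{1-u^2-v^2}{2c}=2-s-c-\frac{(s-1)^2}{2c}\le2-s-\sqrt2\,(s-1)=(1+\sqrt2)(\sqrt2-s).$$
The second inequality is the arithmetic–geometric mean inequality.

Finally, the convex function $4/s^2$ lies above its tangent at $\sqrt2$, so
$$(1+\sqrt2)(\sqrt2-s)\le2\sqrt2\,(\sqrt2-s)\le\frac4{s^2}-2.$$
Combining the three displays gives
$$2V^2+\sum_{k\in S}\big(x_k^2-R_k^{-2}\big)<\frac{4V^2}{s^2}\le\frac4{R^2}.\qquad∎$$
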